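# Sharp-Order Regret Bounds for Optimizing Ridge Parameters in a Generalized Ridge Regression with Gaussian Explanatory Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much prediction accuracy is lost when the ridge parameters of a generalized ridge regression (GRR) must be chosen from the data. There are $n$ observations of $k$ Gaussian explanatory variables, the errors are Gaussian with variance $\sigma^2$, and the signal-to-noise ratio is bounded. The nonzero eigenvalues of the unknown covariance matrix differ by a factor of at most $\kappa\ge2$. When at least one of $\kappa$ and $k/n$ is bounded, we prove that the minimax regret for predicting a new response has the exact order
$$\sigma^2\min\{k,\ n,\ \sqrt n\log\kappa\}/n .$$
The order is the same whether the benchmark is the best GRR whose ridge parameters are a fixed function of the sample eigenvalues, or the best of all rotation-invariant predictors. It is attained by a closed-form predictor that pools neighboring principal components. This predictor uses $\kappa$ and the new explanatory vector, but no estimator of $\sigma^2$. When $k$ is proportional to $n$, vanishing regret is therefore possible if and only if $\log\kappa=o(\sqrt n)$.

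**Key words:** Generalized ridge regression, High-dimensional explanatory variables, Minimax regret, Optimization of ridge parameters, Rotation invariance.

## 1. Introduction

Let $x_1,\ldots,x_{n+1}$ be independent $N_k(0,\Sigma)$ vectors, and consider the linear regression model
$$y_i=x_i'\beta+\varepsilon_i ,$$
where the errors are independent $N(0,\sigma^2)$ variables, independent of the $x_i$. The parameters $\Sigma$, $\beta$ and $\sigma^2$ are unknown. We observe $X=(x_1,\ldots,x_n)'$, $y=(y_1,\ldots,y_n)'$ and $x_{n+1}$, and wish to predict $y_{n+1}$.

Let $X=PD^{1/2}V'$ be the singular value decomposition, with $D=\mathrm{diag}(d_1,\ldots,d_m)$ and $d_1\ge\cdots\ge d_m>0$, and put $z=P'y$. The generalized ridge regression (GRR) of Hoerl and Kennard (1970) estimates $\beta$ by
$$\hat\beta_\theta=V(D+\Theta)^{-1}D^{1/2}z,\qquad \Theta=\mathrm{diag}(\theta_1,\ldots,\theta_m),\quad\theta_j\in[0,\infty].$$
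Following Nagai *et al.* (2012) and Yanagihara (2013), Ohishi, Yanagihara and Fujikoshi (2017) showed that minimizing any of several model selection criteria (MSCs) gives
$$\hat\theta_j(h)=\begin{cases}d_jh/(z_j^2-h)&(z_j^2>h)\\ \infty&(z_j^2\le h)\end{cases}\tag{1.1}$$
for a data-dependent threshold $h$. They sought a method that still works when $k>n$, where no residual estimator of $\sigma^2$ exists, and proposed the extended GCV (EGCV) criterion. Behind that work lies a more basic question: how close to the best ridge parameters can any method come?

Earlier work gives two kinds of partial answer.

- MSC-minimization methods.
  - (1) They are fast, and several of them need no estimator of $\sigma^2$.
  - (2) The EGCV was assessed by simulating in-sample error, without a bound on its distance from an optimum.
- Methods that shrink by a function of the sample eigenvalues.
  - (1) For $\Sigma=I$, Dicker (2016) proved that ordinary ridge regression is asymptotically optimal among rotation-equivariant estimators. For general $\Sigma$, Stark *et al.* (2026) characterized when it is optimal among continuous shrinkage functions.
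  - (2) Lecoiu *et al.* (2026) studied the optimal shrinkage function for spiked covariance matrices. Lu *et al.* (2026) gave a data-driven spectral estimator that attains the oracle risk asymptotically.

To our knowledge, these works do not determine the finite-sample cost of adaptation, or the range of covariance matrices over which adaptation is possible.

We determine both, under the assumptions stated in the abstract. The worst-case cost is that of estimating
$$J(n,k,\kappa)=\min\{k,\ n,\ \sqrt n\log\kappa\}\tag{1.2}$$
free parameters. Informally, a sample separates two principal axes when their log-eigenvalues differ by more than about $n^{-1/2}$, and about $\sqrt n\log\kappa$ such axes fit into the spectrum. The main difficulty is to show that no rotation-invariant predictor, however nonlinear, gains more than this from finer structure. We do so with a deterministic multiscale inequality, which requires no limiting spectral distribution.

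Measuring regret against the best invariant rule goes back, for permutation invariance, to Robbins (1951); see also Jiang and Zhang (2009) and Orlitsky and Suresh (2015). Rotation-invariant learners were studied by Warmuth *et al.* (2024), among others. Pooling coordinates into blocks is due to Efromovich and Pinsker (1984), and our handling of the unobserved response is the missing-value device of Yates (1933).

Section 2 defines the regret and states two lemmas. Section 3 gives the predictor and the upper bound, and Section 4 gives the lower bound. Section 5 shows that no rule of the form (1.1) has uniformly vanishing regret when $k=4n$. All proofs are in the Appendix.

## 2. Preliminaries

Put $N=n+1$ and $X_+=(x_1,\ldots,x_N)'$. A predictor is a measurable function $\hat y$ of $(X_+,y)$, and its standardized risk is
$$R(\hat y)=\mathrm E(y_N-\hat y)^2/\sigma^2 .$$
It is *rotation invariant* if it is unchanged when $X_+$ is replaced by $X_+O$, for every orthogonal matrix $O$. For each value of $(\Sigma,\beta,\sigma^2)$ we define two benchmarks.

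- $R_{\rm GRR}$ is the infimum of $R(x_N'\hat\beta_\theta)$ over all choices $\theta_j=\theta(d_j)$, where $\theta(\cdot)$ is a nonrandom function into $[0,\infty]$.
- $R_{\rm INV}$ is the infimum of $R(\hat y)$ over all rotation-invariant predictors.

In both cases the competing rule may be chosen with knowledge of the true parameters. The second class contains every GRR tuned from $D$, $z_1^2,\ldots,z_m^2$ and $y'y$. In particular, $R_{\rm INV}\le R_{\rm GRR}$.

For $\kappa\ge2$ and $L\ge1$, let $\mathcal P(\kappa,L)$ be the set of parameters satisfying the following assumptions:

(A1) $\Sigma\ne0$, and its largest eigenvalue is at most $\kappa$ times its smallest nonzero eigenvalue. Singular matrices are allowed.

(A2) $\sigma^2>0$ and $\beta'\Sigma\beta\le L\sigma^2$.

For an index set $W$, we write $u_W$ for a subvector and $A_W$ for a principal submatrix. Matrix norms are operator norms unless marked $F$ for Frobenius. For a symmetric matrix, $\mathrm{osc}(A)=\lambda_{\max}(A)-\lambda_{\min}(A)$.

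The first lemma is deterministic. Let $D$ be diagonal, let $A$ be symmetric, and let $u$ and $b$ be vectors, with no element of $u$ equal to zero. Suppose that

(C) $F(O)=u'O'b-\frac12\mathrm{tr}(DO'AO)$ attains its maximum over orthogonal matrices at $O=I$.

For a unit vector $e$, put $\Psi(e)=\{F(I)-F(I-2ee')\}/2\ge0$.

Suppose also that the diagonal elements $d_j$ lie in $q$ consecutive cells of length $\eta$. Let $K=2048$, and let $i_*$ be the least nonnegative integer with $K^{i_*}\ge q$. For $0\le i\le i_*$, group the cells consecutively, $K^i$ at a time. A *window of level $i$* is the set of indices whose $d_j$ fall in one group, provided this set is nonempty. Denote the family of these windows by $\mathcal W_i$.

For a window $W$ with at least two elements, let $\psi_W$ be the minimum of $\Psi(e)$ over unit vectors supported on $W$. Otherwise put $\psi_W=0$. The following lemma says that $b$ is nearly proportional to $u$ on each cell (the proof is given in Appendix A.1).

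**Lemma 1.** *Assume* (C). *Let $\rho>0$ and $\tau_W=(\|b_W\|-\rho\|u_W\|)_+^2$. For an absolute constant $C$,*
$$\sum_{B\in\mathcal W_0}\min_c\|b_B-cu_B\|^2\le\frac{\|b\|^2}{q}+C\rho\eta\,\mathrm{osc}(A)+C\sum_{i=0}^{i_*}(2K)^{-i}\sum_{W\in\mathcal W_i}(\rho\psi_W+\tau_W).$$

From here to the end of Section 3, and in Appendices A.2 and A.3, the decomposition $PD^{1/2}V'$ refers to $X_+$. Complete $P$ to an $N\times N$ orthogonal matrix $U$. The signs of the pairs of singular vectors and the completion are chosen uniformly at random.

Fix $\kappa_0\in\{\kappa,\infty\}$, and define
$$\mathcal R_l=(2^{-l-1}d_1,\,2^{-l}d_1]\cap[d_m,d_1],\qquad q_l=\Big\lceil\sqrt{N\min(1,2^{-l}\kappa_0)}\Big\rceil\quad(l=0,1,\ldots).\tag{2.1}$$
Cut each nonempty range $\mathcal R_l$ into $q_l$ cells of equal length. A *block* is the set of indices whose $d_j$ fall in one cell, if it is nonempty. When $m<N$, the set $\{m+1,\ldots,N\}$ is one more block. Let $\mathcal B$ be the resulting partition of $\{1,\ldots,N\}$, and put $\ell_B=\#B$. Finally, let
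$$J_0=\begin{cases}J(n,k,\kappa)&(\kappa_0=\kappa)\\ J(n,k,n\kappa)&(\kappa_0=\infty)\end{cases},$$
$$w=U'(y_1,\ldots,y_N)',\qquad\zeta=U'(\varepsilon_1,\ldots,\varepsilon_N)',\qquad\xi=\mathrm E[\zeta\mid D,w].$$
The vector $\xi$ is the best estimate of the noise from $(D,w)$ when the parameters are known. The second lemma says that it is nearly a blockwise multiple of $w$ (the proof is given in Appendix A.2).

**Lemma 2.** *Suppose that the parameters belong to $\mathcal P(\kappa,L)$, $\sigma^2=1$ and $\min\{\kappa,k/n\}\le\gamma$. For a constant $C$ depending only on $L$ and $\gamma$,*
$$\mathrm E\,\#\mathcal B+\mathrm E\sum_{B\in\mathcal B}\min_c\|\xi_B-cw_B\|^2\le CJ_0 .$$

## 3. Algorithm to Attain the Optimal Order of Regret

Lemma 2 suggests estimating one number per block. Since $y_N$ is unobserved, we put zero in its place when estimating these numbers.

**An Algorithm to Derive the Blockwise GRR Predictor**

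(1) Decompose $X_+$ and form the blocks from (2.1). Let $g'$ be the last row of $U$, and put $z=U'(y_1,\ldots,y_n,0)'$.

(2) For each block, calculate $\hat s_B^2=(\|z_B\|^2+\|z\|^2/N)/\ell_B$.

(3) Predict $y_N$ by
$$\hat y_{\rm B}=-\frac{\sum_{B}g_B'z_B/\hat s_B^2}{\sum_B\|g_B\|^2/\hat s_B^2}.\tag{3.1}$$

This predictor is rotation invariant and does not depend on the random choices in $U$.

To see its relation to the GRR, suppose that $m=N$, which is the case of high-dimensional explanatory variables. Take any $0<h<\min_B\hat s_B^2$ and put
$$\theta_j=d_jh/(\hat s_B^2-h)\qquad(j\in B).$$
This is (1.1) with $z_j^2$ replaced by a block average. Let $\hat\beta$ minimize $\|y-X\beta\|^2+\beta'V\Theta V'\beta$ over the column space of $V$.

Add $(t-x_N'\beta)^2$ to this criterion and minimize over $t$ as well. The minimizer $\hat\beta$ is unchanged, and $t=x_N'\hat\beta$. Minimizing first over $\beta$ instead leaves $h\sum_B\|z_B+tg_B\|^2/\hat s_B^2$, which is smallest at $t=\hat y_{\rm B}$. Hence
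$$\hat y_{\rm B}=x_N'\hat\beta\quad\text{for every such }h .$$
Thus the threshold, which is the quantity that the EGCV was designed to select, drops out of the prediction.

The regret of (3.1) is bounded in the following theorem (the proof is given in Appendix A.3).

**Theorem 1.** *Suppose that $\min\{\kappa,k/n\}\le\gamma$. For a constant $C$ depending only on $L$ and $\gamma$,*
$$\sup_{\mathcal P(\kappa,L)}\{R(\hat y_{\rm B})-R_{\rm INV}\}\le C\,\frac{J_0}{n}.$$

With $\kappa_0=\infty$, the algorithm uses no information about the parameter space. The only price is that $\log\kappa$ becomes $\log(n\kappa)$.

## 4. Lower Bound of the Regret

The order in Theorem 1 with $\kappa_0=\kappa$ cannot be improved, even against the weaker benchmark (the proof is given in Appendix A.4).

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $k\ge1$, $\kappa\ge2$ and $L\ge1$, every predictor satisfies*
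$$\sup_{\mathcal P(\kappa,L)}\{R(\hat y)-R_{\rm GRR}\}\ge c\,\frac{J(n,k,\kappa)}{n}.$$
*This remains true if $\hat y$ is allowed to use $\Sigma$ and $\sigma^2$.*

Since $R_{\rm INV}\le R_{\rm GRR}$, Theorems 1 and 2 immediately give the following corollary.

**Corollary 1.** *Fix $L\ge1$ and $\gamma\ge2$. For $n\ge n_0$, $\kappa\ge2$ and $\min\{\kappa,k/n\}\le\gamma$,*
$$\inf_{\hat y}\sup_{\mathcal P(\kappa,L)}\{R(\hat y)-R_{\rm GRR}\}\ \asymp\ \inf_{\hat y}\sup_{\mathcal P(\kappa,L)}\{R(\hat y)-R_{\rm INV}\}\ \asymp\ \frac{\min\{k,n,\sqrt n\log\kappa\}}{n},$$
*with constants depending only on $L$ and $\gamma$. In particular:*

*(1) If $\kappa$ is fixed and $k\ge\sqrt n$, the minimax regret has order $n^{-1/2}$, however large $k$ is.*

*(2) If $k/n$ is bounded away from zero and infinity, the minimax regret tends to zero if and only if $\log\kappa=o(\sqrt n)$. In that case the worst-case regret of $\hat y_{\rm B}$ with $\kappa_0=\infty$ also tends to zero.*

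## 5. Comparison with the MSC-Minimization Methods

In (1.1), each ridge parameter is determined by a single $z_j^2$ and a common threshold. No choice of the threshold can make up for the absence of pooling (the proof is given in Appendix A.5).

**Theorem 3.** *Let $k=4n$, $\Sigma=I$ and $\sigma^2=1$. There are absolute constants $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and every measurable $\hat h=\hat h(X,y)\in[0,\infty]$, some $\beta$ with $\|\beta\|\le1$ satisfies*
$$R(x_N'\hat\beta_{\hat\theta(\hat h)})-R_{\rm GRR}\ge c .$$

This covers the EGCV with every exponent. On the same parameters, Theorem 1 with $\kappa_0=\kappa=2$ bounds the regret of (3.1) by $O(n^{-1/2})$.

The results have three limitations. First, they concern out-of-sample prediction in a Gaussian model without an intercept, whereas Ohishi *et al.* (2017) examined in-sample error for a fixed design. Second, (3.1) is recomputed for each $x_N$ and is not linear in it; we do not prove the same order for a predictor linear in $x_N$. Third, the upper bound is not proved when $\kappa$ and $k/n$ are both unbounded.

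## Appendix

We take $\sigma^2=1$ by scaling. The constants $c$ and $C$ may change from line to line. They depend on $L$ and $\gamma$ in A.2 and A.3, and are absolute elsewhere.

We use two facts about an $a\times b$ standard Gaussian matrix with $a\ge b$.

(G1) Each of the events $s_{\max}>\sqrt a+\sqrt b+t$ and $s_{\min}<\sqrt a-\sqrt b-t$ for its extreme singular values has probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001).

(G2) For $b\ge2$, $\mathrm E\log(s_{\max}/s_{\min})\le\log\{a/(a-b+1)\}+2.258$ (Chen & Dongarra, 2005).

### A.1. Proof of Lemma 1

**Consequences of (C).** Write $D[e]=e'De$ and $A[e]=e'Ae$. Direct expansion gives
$$\Psi(e)=(e'u)(e'b)-e'DAe+D[e]A[e].$$
For skew-symmetric $T$, the first derivative of $F(\exp(tT))$ vanishes at $t=0$. This gives
$$DA-AD=ub'-bu'.\tag{A.1}$$

Next let $e$ and $f$ be unit vectors with disjoint supports, and take $T=fe'-ef'$. Then $T^2=-(ee'+ff')$ and $TDT=-D[e]ff'-D[f]ee'$. The second derivative is nonpositive, which reads
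$$(D[f]-D[e])(A[f]-A[e])\le\Psi(e)+\Psi(f),\tag{A.2}$$
or equivalently
$$f'(D-D[e]I)(A-A[e]I)f\le(f'u)(f'b)+\Psi(e).\tag{A.3}$$

For $W\in\mathcal W_i$, put $s=K^i\eta$ and
$$\mathcal E(W)=\min\{\|b_W\|^2,\ s^2\,\mathrm{osc}(A_W)^2/\|u_W\|^2\},\qquad\mathcal E_i=\sum_{W\in\mathcal W_i}\mathcal E(W).$$
Restrict (A.1) to $W$. The right side has norm $\|u_W\|\min_c\|b_W-cu_W\|$, and the left side has norm at most $s\,\mathrm{osc}(A_W)$. It therefore suffices to bound $\mathcal E_0$.

We will also use
$$\min\{\|b_W\|^2,\ t^2/\|u_W\|^2\}\le2\rho t+4\tau_W\qquad(t\ge0).\tag{A.4}$$
If $\|b_W\|\le2\rho\|u_W\|$, this follows by bounding the minimum by the geometric mean. Otherwise $\|b_W\|^2\le4\tau_W$.

**Comparison with neighboring windows.** Fix a level $i\ge1$. A window with one element contributes nothing at this level or below. List the other windows in increasing order of their $d_j$ as $W_1,\ldots,W_p$.

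Choose a unit vector $e_j$ on $W_j$ with $\Psi(e_j)=\psi_j:=\psi_{W_j}$, and put $a_j=A[e_j]$. For $j\le0$ put $a_j=\lambda_{\max}(A)$, for $j>p$ put $a_j=\lambda_{\min}(A)$, and in both cases put $\psi_j=0$. Define
$$\alpha_j^+=a_{j-2}+\psi_{j-2}/s,\qquad\alpha_j^-=a_{j+2}-\psi_{j+2}/s,\qquad\omega_j=\alpha_j^+-\alpha_j^- .$$
By (A.2), or trivially at the ends, $\omega_j\ge0$. Telescoping gives
$$s\sum_{j=1}^p\omega_j\le4s\,\mathrm{osc}(A)+2\sum_{j=1}^p\psi_j.\tag{A.5}$$

Fix $W=W_j$ and drop the subscript $j$ from $\alpha^\pm$ and $\omega$. If $j>2$, the diagonal elements of $D_W-D[e_{j-2}]I$ lie in $[\delta,2\delta]$ for some $\delta\ge s$. Put $G=(D_W-D[e_{j-2}]I)/\delta$. By (A.3), every vector $f$ indexed by $W$ satisfies
$$f'Mf\le(f'u_W)(f'b_W)/\delta,\tag{A.6}$$
where $M$ is the symmetric part of $G(A_W-\alpha^+I)$. If $j\le2$, (A.6) holds with $G=I$ and $\delta=\infty$. Using $e_{j+2}$ gives the same inequality with $\alpha^-I-A_W$ in place of $A_W-\alpha^+I$, and with another such $G$ and $\delta$.

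Take a unit vector $f$ orthogonal to $u_W$. Since
$$|f'GA_Wf-(f'Gf)(f'A_Wf)|\le\mathrm{osc}(A_W),$$
the two inequalities give $\alpha^--\mathrm{osc}(A_W)\le f'A_Wf\le\alpha^++\mathrm{osc}(A_W)$. Consequently,
$$\|A_W-\alpha^\pm I\|\le2\,\mathrm{osc}(A_W)+\omega.$$

Let $\Pi$ be the projection orthogonal to $u_W$. By (A.6), $f'\Pi M\Pi f\le0$ for every $f$. Hence
$$f'Mf\le(f'u_W)(f'h)\quad\text{for all }f$$
holds with $h=(I+\Pi)Mu_W/\|u_W\|^2$. It also holds with $h=b_W/\delta$. Taking the shorter of these two vectors, we obtain
$$s\|h\|\le\min\big\{\|b_W\|,\ 4s\{2\,\mathrm{osc}(A_W)+\omega\}/\|u_W\|\big\}.\tag{A.7}$$
The inequality involving $\alpha^-$ gives a vector $\tilde h$ with the same bound.

**Passing to the next level.** Let $B\subset W$ be a window of level $i-1$. Take for $f$ a top unit eigenvector of $A_B$, extended by zero. Because $G$ is diagonal,
$$f'Mf=\{\lambda_{\max}(A_B)-\alpha^+\}f'Gf.$$
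Thus $\lambda_{\max}(A_B)\le\alpha^++\|u_B\|\|h_B\|$. Together with the corresponding lower bound on $\lambda_{\min}(A_B)$, this gives
$$\mathrm{osc}(A_B)\le\omega+\|u_B\|(\|h_B\|+\|\tilde h_B\|).$$
There are at most $K$ such windows $B$. By (A.4) and (A.7),
$$\begin{aligned}\sum_{B\subset W}\mathcal E(B)&\le4\rho s\omega+8\sum_{B\subset W}\tau_B+\frac{4s^2}{K^2}(\|h\|^2+\|\tilde h\|^2)\\&\le\frac{1024}{K^2}\,\mathcal E(W)+C\Big(\rho s\omega+\tau_W+\sum_{B\subset W}\tau_B\Big).\end{aligned}$$
Summing over $W$ and using (A.5), we get
$$\mathcal E_{i-1}\le\frac{\mathcal E_i}{2K}+C\Big\{\rho K^i\eta\,\mathrm{osc}(A)+\sum_{W\in\mathcal W_i}(\rho\psi_W+\tau_W)+\sum_{B\in\mathcal W_{i-1}}\tau_B\Big\}.$$
Iterate this inequality, using $\mathcal E_{i_*}\le\|b\|^2$ and $(2K)^{-i_*}\le1/q$. Lemma 1 follows. ∎

### A.2. Proof of Lemma 2

Restricting the model to the column space of $\Sigma$ does not change the law of $(U,D,w,\zeta)$. We may therefore assume that $\Sigma$ is nonsingular, so that $m=\min(N,k)$.

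Lebesgue measure factorizes under the singular value decomposition. It follows that $U$ is Haar distributed and independent of $(D,V,\zeta)$. Also, $\zeta\sim N_N(0,I)$ is independent of $(D,V)$. Given $D$, the matrix $V$ has density proportional to $\exp\{-\frac12\mathrm{tr}(DV'\Sigma^{-1}V)\}$ with respect to the uniform law on orthonormal $m$-frames.

We have $w=\mu+\zeta$, where $\mu$ is $D^{1/2}V'\beta$ followed by $N-m$ zeros. On the block $\{m+1,\ldots,N\}$, $\xi=w$, so that block contributes no error. The other blocks contribute at most $m$ in expectation, and $\#\mathcal B\le m+1$. It remains to prove a bound of order $\sqrt n\log\kappa$, or $\sqrt n\log(n\kappa)$ if $\kappa_0=\infty$. We may assume $m\ge2$, and we now regard $w$, $\mu$, $\zeta$ and $\xi$ as $m$-vectors.

**Verification of (C).** Put $u=D^{1/2}w$ and $\Omega=\Sigma^{-1}+\beta\beta'$. Given $(D,w)$, the density of $V$ is proportional to $\exp\mathcal L(V)$, where
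$$\mathcal L(V)=u'V'\beta-\tfrac12\mathrm{tr}(DV'\Omega V).$$
For orthogonal $O$, invariance of the uniform law gives $\mathrm E[e^{\mathcal L(VO)-\mathcal L(V)}\mid D,w]=1$. By Jensen's inequality, (C) holds with
$$A=\mathrm E[V'\Omega V\mid D,w],\qquad b=\mathrm E[V'\beta\mid D,w].$$
It also holds after restriction to any set of indices, with the same $\Psi$. Note that $D^{1/2}b=w-\xi$.

Fix a nonempty range $\mathcal R$, with left endpoint $x$, length $|\mathcal R|\le x$ and $q$ cells. Its cell length is $\eta=|\mathcal R|/q$. We use $\mathcal R$ also for the corresponding index set, and apply Lemma 1 on it with $\rho=2/x$. Put
$$\Gamma=(V'\Sigma^{-1}V)_{\mathcal R},\qquad T=|\mathcal R|\,\mathrm{osc}(\Gamma)+\|\mu_{\mathcal R}\|^2.$$
By convexity,
$$x\|b_{\mathcal R}\|^2\le\mathrm E[T\mid D,w],\qquad\eta\,\mathrm{osc}(A_{\mathcal R})\le\mathrm E[T\mid D,w]/q.\tag{A.8}$$

**The terms $\tau_W$.** We have $x\tau_W\le(\|\xi_W\|-\|w_W\|)_+^2$. Given $(D,V)$, the quantity $\|\zeta_W\|-\|\mu_W+\zeta_W\|$ is a 2-Lipschitz function of $\zeta$. Its mean is nonpositive, by symmetry and convexity. Jensen's inequality and the Gaussian Poincaré inequality therefore give
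$$\mathrm E[x\tau_W\mid D]\le4.\tag{A.9}$$

**The terms $\psi_W$.** Put $t=D^{-1/2}w$ and
$$H=V'\Sigma^{-1}V+(t-V'\beta)(t-V'\beta)'.$$
Given $D$, the pair $(V,t)$ has density proportional to $\exp\{-\frac12\mathrm{tr}(DH)\}$.

Let $a$ and $a'$ be two indices in $W$, and choose a unit vector $e$ supported on them with $e't=0$. For $O=I-2ee'$, replacing $V$ by $VO$ changes $H$ to $OHO$. Hence
$$\psi_W\le\Psi(e)=\tfrac14\mathrm E[\mathrm{tr}\{D(OHO-H)\}\mid D,w]\le\mathrm E[\varkappa\mid D,w],$$
where $\varkappa=\frac14|d_a-d_{a'}|\,\mathrm{osc}(H_{\{a,a'\}})$.

Now let $O$ run over rotations of the $(a,a')$-plane, acting by $(V,t)\mapsto(VO,O't)$. This action preserves the base measure and $\varkappa$, and it maps $H$ to $O'HO$. Given $D$ and the orbit, we can write
$$\tfrac14(d_a-d_{a'})(H_{a'a'}-H_{aa})=\varkappa\cos\varphi,$$
where the angle $\varphi$ has density proportional to $e^{\varkappa\cos\varphi}$.

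Under this density, $\mathrm E\cos\varphi\ge0$. Moreover, $\varkappa\,\mathrm E(1-\cos\varphi)\le C$, because it is continuous in $\varkappa$ and tends to $1/2$ as $\varkappa\to\infty$. The first fact, applied to every pair, shows that
$$\bar H_a=\mathrm E[H_{aa}\mid D]=\mathrm E[(V'\Sigma^{-1}V)_{aa}\mid D]+1/d_a$$
is monotone in $a$. The second shows that
$$\mathrm E[\psi_W\mid D]\le C+|d_a-d_{a'}|\,|\bar H_a-\bar H_{a'}|.$$
The windows of one level are disjoint and ordered, so the differences telescope:
$$\sum_{W\in\mathcal W_i}\mathrm E[\psi_W\mid D]\le Cq+K^i\eta\{\mathrm E[\mathrm{osc}(\Gamma)\mid D]+1/x\}.\tag{A.10}$$

**The bound for one range.** Let $B$ be a block in $\mathcal R$, and let $d_*$ be one of its eigenvalues. For every $c$,
$$\|D_B^{1/2}b_B-cd_*w_B\|\le\eta x^{-1/2}\|b_B\|+2x^{1/2}\|b_B-cu_B\|.$$
Since $\xi=w-D^{1/2}b$, Lemma 1 and (A.8)–(A.10) yield
$$\mathrm E\Big[\sum_{B\subset\mathcal R}\min_c\|\xi_B-cw_B\|^2\ \Big|\ D\Big]\le C\Big(q+\frac{\mathrm E[T\mid D]}{q}\Big).\tag{A.11}$$

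**Summation over the ranges.** Let $Z=X_+\Sigma^{-1/2}$, a standard Gaussian matrix. The ratio $d_1/d_m$ is at most $\kappa$ times the squared condition number of $Z$. By (G2), the expected number of nonempty ranges is at most $C\log(N\kappa)$. Hence $\mathrm E\sum_lq_l$, summed over the nonempty ranges, has the required order. This also bounds $\mathrm E\,\#\mathcal B$.

Write $T_l$ for the value of $T$ on $\mathcal R_l$, with $T_l=0$ for an empty range. We have
$$V'\Sigma^{-1}V=D^{-1/2}P'ZZ'PD^{-1/2},\qquad d_1\le\lambda_{\max}(\Sigma)\|Z\|^2.$$
Thus $\|\Gamma\|\le\min\{\|Z\|^2/x,\,1/\lambda_{\min}(\Sigma)\}$. Similarly, $\|\mu_{\mathcal R_l}\|^2\le\min\{L\|Z\|^2,\,2^{-l}d_1L/\lambda_{\min}(\Sigma)\}$. Therefore
$$T_l\le(1+L)\|Z\|^2\min(1,2^{-l}\kappa).\tag{A.12}$$
If $k\le\max(N,\gamma n)$, then $\mathrm E\|Z\|^2\le CN$ by (G1). Hence $\mathrm E\sum_lT_l/q_l\le C\sqrt N\log\kappa$, as required.

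In the remaining case, $k>N$ and $\kappa\le\gamma$. Put $r=\|ZZ'-kI\|$ and $\epsilon=\min(1,d_1/d_m-1)$. The formula for $V'\Sigma^{-1}V$ gives
$$T_0\le k\epsilon^2+2r\epsilon+\|\mu\|^2.$$
A range with $l\ge1$ is nonempty only if $\epsilon=1$. By (A.12), for all $l$,
$$T_l\le C2^{-l}(k\epsilon^2+r^2/k+\|\mu\|^2).$$
Bernstein's inequality on a $1/4$-net of the unit sphere gives the standard bound
$$\mathrm E\|Z\Sigma Z'-\mathrm{tr}(\Sigma)I\|^2\le C\lambda_{\max}(\Sigma)^2Nk.$$
In particular, $\mathrm Er^2\le CNk$. Since $\epsilon\le4\|Z\Sigma Z'/\mathrm{tr}(\Sigma)-I\|$, we also get $\mathrm E\epsilon^2\le CN/k$.

Finally, $\mathrm E\|\mu\|^2\le LN$ and $q_l\ge\sqrt{2^{-l}N}$. Thus $\mathrm E\sum_lT_l/q_l\le C\sqrt N$. Summing (A.11) completes the proof. ∎

### A.3. Proof of Theorem 1

**Reduction to estimating $\xi$.** All vectors again have length $N$. We have $y_N=g'w$, $\varepsilon_N=g'\zeta$ and $z=w-y_Ng$. The vector $g$ is uniform on the unit sphere and independent of $(D,w)$.

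Let $\mathcal G$ be the $\sigma$-field generated by $(U,D,y_1,\ldots,y_n)$. Every rotation-invariant predictor is $\mathcal G$-measurable. Therefore
$$R(\hat y_{\rm B})-R_{\rm INV}\le\mathrm E\big(\mathrm E[y_N-\hat y_{\rm B}\mid\mathcal G]\big)^2.$$

Put $s^2=\|w\|^2/N$ and
$$a_B=\|w_B\|^2+s^2,\qquad\hat a_B=\ell_B\hat s_B^2,\qquad\phi_B=\ell_B/a_B,\qquad\hat\phi_B=\ell_B/\hat a_B.$$
Let $\Phi$ and $\hat\Phi$ be the diagonal matrices equal to $\phi_B$ and $\hat\phi_B$ on each block. By (3.1),
$$y_N-\hat y_{\rm B}=g'\hat\Phi w/(g'\hat\Phi g).$$
The denominator is $\mathcal G$-measurable. Also, $g'\xi=\mathrm E[\varepsilon_N\mid U,D,w]$, so $\mathrm E[g'\xi\mid\mathcal G]=\mathrm E[\varepsilon_N\mid\mathcal G]=0$. Consequently,
$$R(\hat y_{\rm B})-R_{\rm INV}\le\mathrm E\Delta^2,\qquad\Delta=\frac{g'(\hat\Phi w-\xi)}{g'\hat\Phi g}.\tag{A.13}$$

**Error within the blocks.** Let $E_0=\{1/2\le s^2\le2(1+L)\}$. Its complement has probability at most $Ce^{-cN}$.

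Put $\nu_B=\ell_B+\|\mu_B\|^2$. Given $(D,V)$, the noncentral chi-squared variable $\|w_B\|^2$ is below $\nu_B/2$ with probability at most $e^{-c\nu_B}$. Hence, for each fixed $p$,
$$\mathrm E[(1+\|w_B\|^2)^{-p}\mid D,V]\le C_p\nu_B^{-p},\qquad\mathrm E[\phi_B^p1_{E_0}\mid D]\le C_p.\tag{A.14}$$

The component of $\phi_Bw_B-\xi_B$ along $w_B$ is the conditional mean, given $(D,w)$, of
$$\phi_B\|w_B\|-\frac{w_B'\zeta_B}{\|w_B\|}=\frac{\|w_B\|(\ell_B-w_B'\zeta_B)-s^2w_B'\zeta_B/\|w_B\|}{\|w_B\|^2+s^2}.$$
On $E_0$, the square of this expression is at most
$$C\,\frac{(\ell_B-w_B'\zeta_B)^2+\|\zeta_B\|^2}{1+\|w_B\|^2}.$$
Given $(D,V)$, the numerator has $L^2$ norm at most $C\nu_B$. By (A.14) and the Cauchy–Schwarz inequality, the conditional mean of the ratio is bounded.

The components orthogonal to $w_B$ are controlled by Lemma 2. We conclude that
$$\mathrm E[\|\Phi w-\xi\|^21_{E_0}]\le CJ_0.\tag{A.15}$$

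**Effect of the missing response.** Let $E_1$ be the intersection of $E_0$ with the events
$$y_N^2\le N^{1/4},\qquad\max_jg_j^2\le N^{-3/4},\qquad\max_B\phi_B\le N^{1/4}.$$
On $E_0$, the inequality $\phi_B>N^{1/4}$ requires $\ell_B>N^{1/4}/2$ and, for $N\ge16$, $\|w_B\|^2<\ell_B/2$. The preceding tail bound, together with the Gaussian and spherical tail bounds, gives $\Pr(E_1^c)\le CNe^{-cN^{1/4}}$.

Since $\|z\|^2/N^2\le\hat s_B^2\le2\|z\|^2$ and $\|z\|\le\|w\|$, we always have
$$|\Delta|\le2N^2\|w\|+2\|w\|^2\|\xi\|.$$
Thus $\mathrm E\Delta^4$ is bounded by a polynomial in $N$, and $\mathrm E[\Delta^21_{E_1^c}]\le C/N$. The same bound proves the theorem for bounded $N$, so we now assume that $N$ is large.

On $E_1$, the triangle inequality gives
$$|\hat a_B^{1/2}-a_B^{1/2}|\le|y_N|(\|g_B\|^2+1/N)^{1/2}\le a_B^{1/2}/2.$$
Hence $a_B/4\le\hat a_B\le3a_B$. By Jensen's inequality,
$$\frac1{g'\hat\Phi g}\le3\sum_B\frac{\|g_B\|^2}{\phi_B}.\tag{A.16}$$
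Put $\gamma_B=g_B'w_B/a_B^{1/2}$. Since $a_B-\hat a_B=2y_Ng_B'w_B-y_N^2\|g_B\|^2+y_N^2/N$, on $E_1$ we have
$$|g'(\hat\Phi-\Phi)w|\le C\sum_B\phi_B\Big\{|y_N|\gamma_B^2+y_N^2\Big(\|g_B\|^2+\frac1N\Big)\frac{|\gamma_B|}{a_B^{1/2}}\Big\}.\tag{A.17}$$

Condition on $(D,w)$ in $E_0$, so that only $g$ is random. For fixed $p$, the $L^p$ norms of $y_N$, $\gamma_B$ and $\|g_B\|^2$ are at most $C_p$, $C_pN^{-1/2}$ and $C_p\ell_B/N$, respectively. Using Hölder's and Minkowski's inequalities, we obtain three $L^4$ bounds.

- The right side of (A.16) has norm at most $C\sum_Ba_B/N\le C$.
- The right side of (A.17) has norm at most $CN^{-1}\sum_B(\phi_B+\phi_B^{3/2})$, because $\ell_B/a_B^{1/2}\le(N\phi_B)^{1/2}$.
- The variable $g'(\Phi w-\xi)$ has norm at most $CN^{-1/2}\|\Phi w-\xi\|$.

Since $\#\mathcal B\le N$, the Cauchy–Schwarz inequality gives
$$\mathrm E[\Delta^21_{E_1}\mid D,w]\le\frac CN\Big\{\|\Phi w-\xi\|^2+\sum_B(\phi_B^2+\phi_B^3)\Big\}1_{E_0}.$$
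By (A.14), (A.15) and Lemma 2, its expectation is at most $CJ_0/n$. Theorem 1 follows from (A.13). ∎

### A.4. Proof of Theorem 2

Here $X$ has $n$ rows. Let $\delta=C_1/\sqrt n$, where $C_1$ is a large absolute constant chosen below, and put
$$p=\min\{k,\ \lfloor n/16\rfloor,\ \lfloor\delta^{-1}\log\kappa\rfloor\}.$$
For large $n$, we have $p\ge1$ and $p\ge cJ(n,k,\kappa)$.

We use the following prior. Take $\Sigma=\mathrm{diag}(\lambda_1,\ldots,\lambda_p,0,\ldots,0)$, with $\log\lambda_j$ independent and uniform on $[0,\log\kappa]$. Discard the zero coordinates. Independently, let $a_j$ equal $1$, $-1$ and $0$ with probabilities $\epsilon/2$, $\epsilon/2$ and $1-\epsilon$, where $\epsilon\le1/2$. Put
$$\beta_j=a_j/\sqrt{n\lambda_j},\qquad\mathcal A=\{j:a_j\neq0\}.$$
All these parameters belong to $\mathcal P(\kappa,1)$.

Write $X=Z\Sigma^{1/2}$, $S=X'X$ and $\varsigma=\lambda_{\min}(Z'Z)$. By (G1), $\Pr(\varsigma<n/4)\le e^{-n/32}$. Moreover, $\varsigma^{-1}\le\mathrm{tr}(Z'Z)^{-1}$, which is a sum of $p$ inverse $\chi^2_{n-p+1}$ variables. Hence
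$$\mathrm E[\varsigma^{-2};\ \varsigma<n/4]\le Ce^{-cn}.\tag{A.18}$$

**Risk of an arbitrary predictor.** Given $\Sigma$, the vector $x_N$ is independent of $(\beta,X,y)$. The average risk of any predictor is therefore at least
$$1+\frac1n\sum_j\big\{\epsilon-\mathrm E(\mathrm E[a_j\mid\Sigma,X,y])^2\big\}.$$
Revealing the other coefficients can only increase the subtracted term. It reduces the data to $Y\sim N(ra_j,1)$, where $r^2\sim\chi_n^2/n$ is known.

Let $\varphi$ be the standard normal density. The marginal density of $Y$ is at least $(1-\epsilon)\varphi$. Thus, given $r$,
$$\mathrm E(\mathrm E[a_j\mid Y])^2\le\frac{\epsilon^2}{1-\epsilon}e^{-r^2}\int\sinh^2(rt)\varphi(t)\,dt=\frac{\epsilon^2}{1-\epsilon}\sinh(r^2).$$
For $n\ge4$, $\mathrm E\sinh(r^2)\le2$. Hence the average risk is at least
$$1+\frac{\epsilon p}{n}(1-4\epsilon).\tag{A.19}$$

**The sample eigenvalues are spread out.** Let $\nu_i$ count the eigenvalues of $S$ whose logarithms lie in $I_i=[i\delta,(i+1)\delta)$. We claim that
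$$\mathrm E\sum_i\nu_i^2\le2p.\tag{A.20}$$
We use the spectral averaging argument of Combes *et al.* (2009).

Let $\nu_i^{(j)}$ be the corresponding count after deleting row and column $j$ of $S$. It does not depend on $\lambda_j$, and $\nu_i\le\nu_i^{(j)}+1$ by interlacing. Put
$$\pi_{ij}=\sum_aV_{ja}^21\{\log d_a\in I_i\},$$
so that $\nu_i=\sum_j\pi_{ij}$.

We have $\partial\log d_a/\partial\log\lambda_j=V_{ja}^2$. As $\lambda_j$ varies, the eigenvalues increase through intervals with disjoint interiors, again by interlacing. The mean of $\pi_{ij}$ over $\lambda_j$ is therefore at most $\delta/\log\kappa$. It follows that
$$\mathrm E\sum_i\nu_i^2\le p+\sum_{i,j}\mathrm E[\nu_i^{(j)}\pi_{ij}]\le p+\frac{p^2\delta}{\log\kappa}\le2p.$$

**The sample eigenvalues identify the axes.** Define $\chi_i(d)=(1-|\delta^{-1}\log d-i|)_+$ for $i\in\mathbb Z$. Then $\sum_i\chi_i=1$, $\sum_i\chi_i^2\ge1/2$, and
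$$\sum_i\{\chi_i(d)-\chi_i(d')\}^2\le2\min\{1,\ \delta^{-2}\log^2(d/d')\}.$$
Let $\mathrm E_Z$ denote expectation over $Z$ alone. By symmetry under sign changes of the columns of $Z$,
$$\mathrm E_Z\chi_i(S)=\mathrm{diag}(c_{i1},\ldots,c_{ip}),\qquad c_{ij}\ge0,\qquad\sum_ic_{ij}=1.$$

We apply the Gaussian Poincaré inequality to the elements of $\chi_i(S)$. Let $V_a$ be the $a$th column of $V$. In the eigenbasis of $S$, the $(a,b)$ element of the differential of $\chi_i(S)$ is
$$\frac{\chi_i(d_a)-\chi_i(d_b)}{d_a-d_b}\,V_a'(dS)V_b ,$$
with the derivative in place of the quotient when $a=b$.

As a linear form in $dZ$, the factor $V_a'(dS)V_b$ has squared norm at most
$$2(d_aV_b'\Sigma V_b+d_bV_a'\Sigma V_a)\le4d_ad_b/\varsigma.$$
Also, $d_ad_b/(d_a-d_b)^2\le1/\log^2(d_a/d_b)$. Therefore
$$\begin{aligned}\sum_i\mathrm E\|\chi_i(S)-\mathrm E_Z\chi_i(S)\|_F^2&\le\mathrm E\,\frac8\varsigma\sum_{a,b}\min\Big\{\frac1{\delta^2},\frac1{\log^2(d_a/d_b)}\Big\}\\&\le\frac C{\delta^2}\,\mathrm E\,\frac{\sum_i\nu_i^2}{\varsigma}\le\frac{Cp}{C_1^2}+o(1),\end{aligned}$$
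by (A.18) and (A.20). Choose $C_1$ so that the last expression is at most $p/4$ for large $n$. Since $\sum_i\|\chi_i(S)\|_F^2\ge p/2$, we obtain
$$\mathrm E\sum_{i,j}c_{ij}^2\ge p/4.$$

Put $c_i=\sum_jc_{ij}$, and omit the indices with $c_i=0$. Since $c_i\le\mathrm E_Z(\nu_{i-1}+\nu_i)$, (A.20) gives $\mathrm E\sum_ic_i^2\le8p$. Using $\sum_jc_{ij}^2\le c_i$ and the Cauchy–Schwarz inequality,
$$\mathrm E\sum_{i,j}\frac{c_{ij}^2}{c_i}\ge\frac{(p/4)^2}{8p}=\frac p{128}.\tag{A.21}$$

**A GRR with smaller risk.** Given the parameters, define
$$f_i=\sum_{j\in\mathcal A}c_{ij}/c_i,\qquad f=\sum_if_i\chi_i,\qquad\tilde\beta=f(S)S^{-1}X'y.$$
Since $0\le f\le1$, the estimator $t\tilde\beta$ belongs to the class defining $R_{\rm GRR}$ for every $t\in[0,1]$.

The matrix $\mathrm E_Zf(S)$ is diagonal. Averaging over the prior and using (A.21), we get
$$\mathrm E\,\beta'\Sigma\tilde\beta=\frac1n\mathrm E\sum_i\frac{(\sum_{j\in\mathcal A}c_{ij})^2}{c_i}\ge\frac{\epsilon p}{128n}.$$
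Next, $\tilde\beta'\Sigma\tilde\beta\le\|X\tilde\beta\|^2/\varsigma$. The mean of $\|X\tilde\beta\|^2$ over the errors is at most $\mathrm{tr}f(S)+\|X\beta\|^2$, and both terms have $\mathrm E_Z$-mean $\#\mathcal A$. By (A.18), for fixed $\epsilon$ and large $n$,
$$\mathrm E\,\tilde\beta'\Sigma\tilde\beta\le9\epsilon p/n.$$
The average risk of $x_N't\tilde\beta$ is therefore at most
$$1+\frac{\epsilon p}n\Big(1-\frac t{64}+9t^2\Big).$$
At $t=1/1152$, the factor in parentheses equals $1-c_1$ for an absolute constant $c_1>0$. Take $\epsilon=c_1/8$ and compare with (A.19). The average difference of the risks is at least $c_1\epsilon p/(2n)$, which proves Theorem 2. ∎

### A.5. Proof of Theorem 3

Take the prior $\beta\sim N_k(0,I/(2k))$. The posterior mean $\tilde\beta$ is the ridge estimator with all $\theta_j=2k$, so $R_{\rm GRR}\le R(x_N'\tilde\beta)$.

Put $\hat\beta=\hat\beta_{\hat\theta(\hat h)}$ and $\rho_j=d_j/(d_j+2k)$. The prior mean of $R(x_N'\hat\beta)-R(x_N'\tilde\beta)$ is
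$$\mathrm E\|\hat\beta-\tilde\beta\|^2=\mathrm E\sum_{j=1}^n\{(1-\hat h/z_j^2)_+-\rho_j\}^2z_j^2/d_j.\tag{A.22}$$
By (G1), with probability tending to one, all $d_j/n$ lie in $[1/2,10]$. In that case $\rho_j\in[1/17,5/9]$. Given $X$, the $z_j$ are then independent centered normal variables with variances in $[1,9/4]$. Hence, with probability tending to one, each of the sets $\{j:1\le z_j^2\le2\}$ and $\{j:z_j^2\ge6\}$ has at least $cn$ elements.

If $\hat h\ge2$, every index in the first set has shrinkage factor $0$. If $\hat h<2$, every index in the second set has shrinkage factor at least $2/3$. In either case, at least $cn$ terms in (A.22) are at least $c/n$. Thus (A.22) is bounded below by a positive constant.

Finally, $\|\hat\beta\|$ is at most the norm of the minimum-norm least squares estimator, so $R(x_N'\hat\beta)\le C(1+\|\beta\|^2)$. The event $\|\beta\|>1$ has exponentially small prior probability and contributes at most $o(1)$ to the mean difference. Some $\beta$ with $\|\beta\|\le1$ therefore has the stated regret. ∎
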